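\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}

\title{C-Hedge: A Near-Optimal Truthful Learning Algorithm\\ for Forecasters with Stakes in One Another}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how much data is needed to select a good forecaster when the selection rule must be exactly truthful. With $n$ forecasters, known rules need about $n$ events. Their regret over $T$ rounds is about $\sqrt{nT}$, which has been conjectured to be optimal. We allow forecasters to have stakes in one another, as teammates and rivals do, and determine the cost of truthfulness up to logarithmic factors. For arbitrary stakes, selecting an $\epsilon$-optimal forecaster takes $\tilde\Theta(\sqrt n/\epsilon^2)$ events, and the minimax regret is $\tilde\Theta(\min\{T,n^{1/4}\sqrt T\})$. More generally, if the stakes lie on a known directed graph of maximum in-degree $d$, the same rates hold with $d+1$ in place of $n$. The upper bounds are attained by Complex Hedge (C-Hedge), which weights the events by random complex numbers and replaces the normalizer of exponential weights by a low-degree polynomial construction. The lower bounds apply to all mechanisms and hold for arbitrarily small stakes. Thus the conjecture fails even under a stronger incentive requirement than the one for which it was made, while that stronger requirement does carry a polynomial price.
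\end{abstract}

\section{Introduction}
A forecasting competition collects probabilistic predictions from $n$ forecasters on $m$ events and then names one winner. Choosing the highest score rewards exaggeration, because a forecaster gains from variance when only first place counts \citep{lichtendahl,witkowski}. The same difficulty arises in prediction with expert advice when the experts want to be selected in later rounds \citep{freeman}. In both settings, one would like a rule under which honest reporting is exactly optimal and a nearly best forecaster is chosen.

The known rules of this kind are expensive. Without incentives, $\Theta(\log n/\epsilon^2)$ events are needed to find an $\epsilon$-optimal forecaster. The truthful mechanism of \citet{witkowski} needs $\Theta(n\log n)$ events already for constant $\epsilon$ \citep{frongillo}. Online, \citet{komiyama} obtain regret $\cO(\sqrt{nT}\log T)$, against $\Theta(\sqrt{T\log n})$ without incentives. They conjecture that every truthful mechanism has regret $\Omega(\sqrt{nT})$, and note that they have no lower bound. These works leave open whether exact truthfulness has a polynomial price and, if so, what the exponent is.

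We show that the answer depends on what a forecaster cares about when she loses. The works above take her to be indifferent among all other winners. In practice she may have a colleague in the field, a rival, a prize-sharing agreement, or a second entry of her own. She then has a reason to distort her report in order to move probability between other contestants. We describe the possible stakes by a directed graph. The empty graph is the earlier model, and the complete graph describes an organizer who knows nothing about the stakes. We find the polynomial exponent for every graph.

\paragraph{Summary of Contributions.} Let $d$ be the largest number of forecasters who may have a stake in the same contestant.
\begin{itemize}
\item We give a \textbf{strictly truthful mechanism}, C-Hedge, which needs $\tilde\cO(\sqrt{d+1}/\epsilon^2)$ events and has regret $\tilde\cO((d+1)^{1/4}\sqrt T)$ (Theorem~\ref{thm:upper}). Even for arbitrary stakes, this halves the exponent of $n$ in both published bounds, and so refutes the $\Omega(\sqrt{nT})$ conjecture.
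\item We prove \textbf{lower bounds for all mechanisms} of $\Omega(\sqrt{d+1}/\epsilon^2)$ events and $\Omega(\min\{T,(d+1)^{1/4}\sqrt T\})$ regret (Theorem~\ref{thm:lower}). They assume no symmetry or smoothness. To our knowledge, they are the first lower bounds polynomial in $n$ for truthful selection with independent events that do not restrict the form of the mechanism.
\item For the complete graph, C-Hedge is also truthful for a participant who controls \textbf{several entries} (Remark~\ref{rem:team}).
\end{itemize}

\paragraph{Paper Organization.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:solution} constructs C-Hedge. Section~\ref{sec:analysis} states the upper and lower bounds, Section~\ref{sec:limits} discusses their scope, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Works}\label{sec:related}
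\paragraph{Forecasting Competitions.} \citet{witkowski} introduced truthfulness under belief independence, which is the notion we extend. Their mechanism I-ELF awards one point per event by a lottery based on the competitive scores of \citet{kilgour}. We use a version of this lottery, and their event-by-event way of verifying truthfulness. \citet{frongillo} showed that I-ELF needs $\cO(n\log(n/\delta)/\epsilon^2)$ and $\Omega(n\log n)$ events, and extended the lower bound to symmetric mechanisms that award points in the same manner. They also showed that exponential weights needs only $\cO(\log n/\epsilon^2)$ events if approximate truthfulness is enough.

\paragraph{Online Learning with Strategic Experts.} \citet{roughgarden} considered experts who maximize their unnormalized weights. \citet{freeman} treated selection probabilities and obtained no-regret guarantees for myopic experts. \citet{komiyama} gave the first exactly truthful no-regret mechanism for non-myopic experts. We follow their full-information protocol.

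\paragraph{Externalities and Budget Balance.} Preferences over the identity of the winner are classical in auction theory \citep{jehiel}. Letting one designated agent absorb an imbalance is a standard route to budget balance \citep{faltings}, and we use it for probabilities. The first step of our lower bound is a form of the rigidity of proper scoring rules \citep{savage}.

\paragraph{Polynomial Approximation and Complex Noise.} The square root in our rates has the same origin as the $\Theta(\sqrt d)$ approximate degree of OR, which \citet{nisan} proved with Chebyshev polynomials, symmetrization and Markov's inequality. Our lower bound concerns bounded block-multilinear polynomials, a class studied by \citet{aaronson}. Degree alone gives neither the factor $\epsilon^{-2}$ nor the positivity and monotonicity that a mechanism needs. Removing the bias of an entire function by complex noise is known from measurement error models \citep{stefanski}. The joint law of our complex weights is a Riesz product.

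\section{Notations \& Problem Formulation}\label{sec:problem}
\subsection{Notations}
Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, $\bm e_i$ is a standard basis vector, $\bm 1$ is the all-ones vector, and $\iota=\sqrt{-1}$. Logarithms are natural and use the principal branch. The pairing $\langle\bm a,\bm b\rangle=\sum_l a_lb_l$ involves no conjugation. For a real or complex vector $\bm z$ of any length, the softmax is $\pi_j(\bm z)=e^{z_j}/\sum_l e^{z_l}$. We write $\bm z_U$ for the subvector indexed by $U$, and $\bm z|_U$ for $\bm z$ with the entries outside $U$ set to zero. The symbols $\tilde\cO$ and $\tilde\Theta$ hide powers of the logarithms of $n$, $T$, $1/\epsilon$ and $1/\delta$.

\subsection{Problem Formulation}
There are $n\ge2$ forecasters and $m$ binary events. Forecaster $i$ reports $r_{it}\in[0,1]$ for event $t$, whose outcome is $o_t\in\{0,1\}$. A \emph{mechanism} is a measurable map from the reports and outcomes to a probability vector $\bm M\in\mathbb R^n$, from which the winner is drawn. Forecasts are evaluated by a scoring rule $S$. We write $b_{it}=S(r_{it},o_t)$, and $\bm B$ for the score matrix with columns $\bm b_1,\dots,\bm b_m$.

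\paragraph{Stakes.} The organizer knows a directed graph $\cG$ on $[n]$ without loops. An edge $i\to j$ means that $i$ may have a stake in $j$. Let
\[
\cN_j=\{i: i\to j\},\qquad d=\max_j|\cN_j|.
\]
A utility is a vector $\bm u\in\mathbb R^n$, where $u_j$ is the value of $j$ winning. It is \emph{admissible for $i$} if it is not constant, $u_i=\max_j u_j$, and $u_j$ is the same for all $j\ne i$ with $i\not\to j$. The mechanism does not observe $\bm u$. For the empty graph, only $\bm e_i$ is admissible, up to shifting and scaling. For the complete graph, $d=n-1$ and a forecaster may rank the other contestants in any way.

\paragraph{Truthfulness.} A \emph{belief} of $i$ is a product law $\mathcal D=\mathcal D_1\otimes\dots\otimes\mathcal D_m$, where $\mathcal D_t$ is any joint law of $o_t$ and the other forecasters' reports on event $t$. This is belief independence \citep{witkowski}. Her honest report is $p_t=\mathcal D_t(o_t=1)$. A mechanism is \emph{$\cG$-truthful} if, for every $i$, every admissible $\bm u$ and every belief,
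\begin{align}\label{eq:truthful}
(p_1,\dots,p_m)\in\operatorname*{arg\,max}_{(r_{i1},\dots,r_{im})}\ \E_{\mathcal D}\langle\bm u,\bm M\rangle .
\end{align}
It is \emph{strictly} $\cG$-truthful if the maximizer is always unique.

\paragraph{Accuracy.} Suppose that the reports are fixed and the outcomes are independent with unknown means $\theta_t$. The accuracy of $i$ is $a_i=\frac1m\sum_t\E[b_{it}]$, and $i$ is \emph{$\epsilon$-optimal} if $a_i\ge\max_l a_l-\epsilon$. A mechanism is \emph{$(\epsilon,\delta)$-accurate} if, for all reports and all $\bm\theta$, the winner is $\epsilon$-optimal with probability at least $1-\delta$.

\paragraph{Online Learning.} Here $m=T$. In round $t$, a forecaster is drawn from a distribution $\bm M^t$ determined by rounds $1,\dots,t-1$. The reports and the outcome of round $t$ are then revealed. The regret is
\[
\mathrm{Reg}_T=\max_j\sum_{t=1}^T b_{jt}-\sum_{t=1}^T\langle\bm b_t,\bm M^t\rangle .
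\]
As in \citet{komiyama}, the online mechanism is (strictly) $\cG$-truthful if each $\bm M^t$ is (strictly) $\cG$-truthful in rounds $s,\dots,t-1$, for every $s<t$ and every fixed history before round $s$. This covers forecasters who value any nonnegative combination of future selections.

\section{Proposed Solution}\label{sec:solution}
Hedge \citep{freund} selects from $\bm\pi(\bm x)$, where $\bm x=\eta\sum_t\bm b_t$. It is not truthful, because the marginal value of a score on event $t$ depends on the outcome of that event. We therefore look for the following property. A function $F(\bm B)$ is \emph{$i$-separable} if, for every $t$,
\begin{align}\label{eq:sep}
F(\bm B)=b_{it}\cdot\partial_{it}F+\text{(a term that does not depend on $b_{it}$)},
\end{align}
where the slope $\partial_{it}F$ does not depend on any entry of column $t$. If $\langle\bm u,\bm M\rangle$ is $i$-separable with positive slopes, then $i$ maximizes her utility by maximizing her expected score on each event.

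Given a mixing weight $\alpha\in(0,1)$, set
\begin{align}\label{eq:params}
N=2d+3,\qquad \Lambda=20+\log\frac{n^5m}{\alpha},\qquad k=\lceil10\Lambda\sqrt N\rceil,\qquad \tau=\frac1{7\sqrt k},\qquad \eta=\frac{\tau}{\sqrt{512\Lambda m}} .
\end{align}

\paragraph{Complex Weights.} Let $\zeta_t=2e^{\iota\vartheta_t}$, where the $\vartheta_t$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then
\begin{align}\label{eq:moments}
\E[\zeta_t]=1,\qquad \E[\zeta_t^l]=0\quad\text{for all } l\ge2 .
\end{align}
Averaging an entire function over the weight $\zeta_t$ therefore deletes all terms that are nonlinear in event $t$. For $U\subseteq[n]$, toss an independent fair coin for each event and put
\begin{align}\label{eq:X}
\bm\xi_t^U=\begin{cases}2\eta\zeta_t\,\bm b_t|_U&\text{on heads},\\ 2\eta\zeta_t\,\bm b_t|_{[n]\setminus U}&\text{on tails},\end{cases}
\qquad \bm X^U=\sum_{t=1}^m\bm\xi^U_t .
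\end{align}
Note that $\E[\bm X^U]=\bm x$.

\paragraph{Removing the Normalizer.} The softmax is not entire, since its denominator has complex zeros. We avoid the division by integrating a polynomial of the unnormalized sum of weights over a common offset. The weights are capped, smoothed exponentials: with $\lambda=6\Lambda$,
\begin{align}\label{eq:w}
w(z)=e^{-1/(2\lambda)}\sqrt{\frac{\lambda}{2\pi}}\int_{\mathbb R}\min\{e^a,e^3\}\,e^{-\lambda(z-a)^2/2}\,da .
\end{align}
The polynomial, of degree $3k$, is
\begin{align}\label{eq:h}
h(Z)=\frac{(1+\iota\sqrt q)^{2k}+(1-\iota\sqrt q)^{2k}}2\,(1-q)^{2k},\qquad q=\frac{Z-1}{100N}.
\end{align}
Its first factor, like a Chebyshev polynomial, grows quickly for $Z<1$ and oscillates for $Z>1$. The second factor damps these oscillations near the real axis. For a complex vector $\bm z$ with at most $N$ entries, define
\begin{align}\label{eq:g}
g_j(\bm z)=\frac1{c_h}\int_{\mathbb R}w'(z_j-v)\,h\Big(\sum_l w(z_l-v)\Big)\,dv,\qquad c_h=\int_0^2h(Z)\,dZ .
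\end{align}

\paragraph{Using the Graph.} Forecaster $n$ will absorb a small normalization error, so every probability must be separable for her and for those with a stake in her. Let
\[
U_j=\{j,n\}\cup\cN_j\cup\cN_n,\qquad\text{so that } |U_j|\le N-1 .
\]
The remaining forecasters are merged into one coordinate. For $\bm z\in\mathbb C^n$, let
\begin{align}\label{eq:G}
G_j(\bm z)=\begin{cases}g_j\big(\bm z_{U_j},\ \log\sum_{l\notin U_j}e^{z_l}\big)&\text{if }|\im z_l|\le\tau/2\text{ for all }l\notin U_j,\\ 0&\text{otherwise.}\end{cases}
\end{align}
If $U_j=[n]$, the merged coordinate is omitted. Algorithm~\ref{alg} gives the mechanism. The expectation in its first line is part of the definition, so $\bm M$ is a deterministic function of $\bm B$.

\begin{algorithm}[h]
\caption{\textsc{Complex Hedge (C-Hedge)}}\label{alg}
\begin{algorithmic}[1]
\STATE $Q_j:=\re\E[G_j(\bm X^{U_j})]$ for $j\in[n]$
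\STATE $\tilde Q_j:=Q_j$ for $j<n$, and $\tilde Q_n:=1-\sum_{j<n}Q_j$
\STATE $L_j:=\frac1n+\frac1{2nm}\sum_{t}\big(b_{jt}-\frac1n\sum_l b_{lt}\big)$ for $j\in[n]$
\STATE Draw the winner from $\bm M:=(1-\alpha)\tilde{\bm Q}+\alpha\bm L$
\end{algorithmic}
\end{algorithm}

Online, $\bm M^t$ is given by Algorithm~\ref{alg} with $m=T$ and with columns $t,\dots,T$ of $\bm B$ set to zero. A fresh draw is made in each round.

\section{Theoretical Analysis}\label{sec:analysis}
The upper bounds use the first of the following assumptions. The lower bounds use the second, which is a special case of the first.

\medskip\noindent\textbf{Assumption 1. (Bounded Proper Score)} The rule $S$ takes values in $[0,1]$, and for each $p\in[0,1]$ the function $r\mapsto pS(r,1)+(1-p)S(r,0)$ is uniquely maximized at $r=p$.

\medskip\noindent\textbf{Assumption 2. (Quadratic Score)} $S(r,o)=1-(r-o)^2$.

\subsection{Upper Bounds}
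Let $Y^U=\|\bm X^U-\bm x\|_\infty$ and $V^U=4\Lambda(Y^U)^2/\tau^2$. The first lemma describes the complex weights.

\begin{lemma}\label{lem:noise}
For every $U\subseteq[n]$ and $\bm B\in[0,1]^{n\times m}$, the following hold.
\begin{itemize}
\item[(a)] If $f$ is holomorphic near $\{\bm z':\|\bm z'-\bm z\|_\infty\le4\eta\}$, then $\E f(\bm z+\bm\xi^U_t)=f(\bm z)+\eta\langle\bm b_t,\nabla f(\bm z)\rangle$. In particular, if $f$ is a polynomial, then $\E f(\bm X^U)$ does not depend on $U$.
\item[(b)] $\Pr(Y^U>\tau/2)\le4ne^{-2\Lambda}$ and $\E[e^{V^U};\,Y^U>\tau/2]\le8ne^{-\Lambda}$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

The second lemma is the source of the rate. It approximates the softmax by an entire function whose growth exponent $\Lambda/\tau^2$ is only $\cO(\Lambda^2\sqrt N)$.

\begin{lemma}\label{lem:entire}
Each $g_j$ is entire. With $y=\|\im\bm z\|_\infty$,
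\begin{itemize}
\item[(a)] $|g_j(\bm z)-\pi_j(\bm z)|\le e^{-\Lambda}$ whenever $y\le\tau$;
\item[(b)] $|g_j(\bm z)|\le3\exp(\Lambda y^2/\tau^2)$ for all $\bm z$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:entire}.\end{proof}

Different $Q_j$ use different random vectors. We compare all of them with the single average
\[
\cA_{\bm B}[f]=\re\E\big[f(\bm X^{[n]});\,Y^{[n]}\le\tau/2\big].
\]
Let $\bm B^{-t}$ be $\bm B$ with column $t$ set to zero, and let $\beta=100ne^{-\Lambda}$.

\begin{lemma}\label{lem:Q}
For every $j$ and every $i\in U_j$, the function $Q_j$ is $i$-separable, and for all $\bm B$ and $t$,
\[
\big|Q_j-\cA_{\bm B}[\pi_j]\big|\le\beta,\qquad \big|\partial_{it}Q_j-\eta\,\cA_{\bm B^{-t}}[\partial_i\pi_j]\big|\le\beta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:Q}.\end{proof}

Separability is exact here. Only the values and the slopes carry errors, and the lottery $\bm L$ outweighs both.

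\begin{theorem}\label{thm:upper}
Under Assumption 1, C-Hedge outputs a probability vector and is strictly $\cG$-truthful, both as a competition and online. Moreover, there is an absolute constant $C$ for which the following hold.
\begin{itemize}
\item[(a)] Let $\epsilon,\delta\in(0,1/2]$ and $\alpha=\delta/4$. Then C-Hedge is $(\epsilon,\delta)$-accurate whenever
\[
m\ge C\,\frac{\sqrt{d+1}}{\epsilon^2}\log^4\frac n{\epsilon\delta}.
\]
\item[(b)] Let $\alpha=1/(2T)$. Then, on every sequence of reports and outcomes,
\[
\mathrm{Reg}_T\le C\,(d+1)^{1/4}\sqrt T\,\log n\,\log(nT).
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}\label{rem:team}
Let $\cG$ be complete, and let one participant control a proper subset $\mathcal C$ of the entries. The indicator of $\mathcal C$ is admissible for each entry in $\mathcal C$. Her other entries can be treated as deterministic parts of her belief, so \eqref{eq:truthful} applies to one entry at a time. Her chance of winning is therefore uniquely maximized by submitting her honest forecast on every entry.
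\end{remark}

\subsection{Lower Bounds}
Fix $j$ with $|\cN_j|=d\ge1$. For $\bm A\in\{0,1\}^{\cN_j\times[m]}$, consider the following random instance. The $\theta_t$ are independent and uniform on $\{1/4,3/4\}$, and $o_t\sim\mathrm{Bernoulli}(\theta_t)$ independently. The reports are
\begin{align}\label{eq:instance}
r_{it}=\begin{cases}\theta_t&\text{if }i\in\cN_j\text{ and }A_{it}=1,\\ \theta_t+(1/2-\theta_t)/\sqrt2&\text{if }i=j,\\ 1/2&\text{otherwise.}\end{cases}
\end{align}
Let $P(\bm A)=\E[M_j]$. Call a polynomial in the entries of $\bm A$ \emph{column-affine} if it is affine in each column when the other columns are fixed.

\begin{lemma}\label{lem:affine}
Fix $\gamma\in(0,1)$. Suppose that \eqref{eq:truthful} holds for every $i\in\cN_j$, every belief, and both $\bm u=\bm e_i$ and $\bm u=\bm e_i+\gamma\bm e_j$. Then the multilinear extension of $P$ is column-affine.
\end{lemma}
\begin{proof}See Appendix~\ref{app:affine}.\end{proof}

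An accurate mechanism must stop selecting $j$ as soon as one member of $\cN_j$ is clearly better than $j$. The next lemma limits how well a bounded column-affine polynomial can detect this.

\begin{lemma}\label{lem:markov}
Let $P$ be column-affine with values in $[0,1]$ on $[0,1]^{d\times m}$, and let $0<\Delta\le1/2$. Let $\bm s\in\{-1,1\}^d$ have independent entries with $\Pr(s_i=1)=\rho$, and put
\[
\bm\mu=\tfrac12\bm1+\Delta\bm s,\qquad \psi(\rho)=\E\,P(\bm\mu,\dots,\bm\mu),\qquad \kappa=\lceil600m\Delta^2\rceil .
\]
Then $|\psi(\rho)-\psi(0)|\le10\kappa^2\rho$ for all $\rho\in[0,1]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:markov}.\end{proof}

The effective degree $\kappa$ is of order $m\Delta^2$, although $P$ may have degree $m$. This yields the dependence on $\epsilon$ and $T$ below.

\begin{theorem}\label{thm:lower}
Under Assumption 2, there is an absolute constant $c>0$ such that the following hold for every graph $\cG$.
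\begin{itemize}
\item[(a)] If $\epsilon\le1/128$, every $\cG$-truthful and $(\epsilon,1/4)$-accurate mechanism has $m\ge c\sqrt{d+1}/\epsilon^2$.
\item[(b)] Every $\cG$-truthful online mechanism has $\mathrm{Reg}_T\ge c\min\{T,(d+1)^{1/4}\sqrt T\}$ on some sequence.
\end{itemize}
Truthfulness is needed only for the utilities in Lemma~\ref{lem:affine}, and $c$ does not depend on $\gamma$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Since the regret never exceeds $T$, the two theorems give the following characterization.

\begin{corollary}
For the quadratic score, $\epsilon\le1/128$ and $\delta\le1/4$, the least number of events and the minimax regret of $\cG$-truthful mechanisms are, respectively,
\[
\tilde\Theta\Big(\frac{\sqrt{d+1}}{\epsilon^2}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\min\big\{T,(d+1)^{1/4}\sqrt T\big\}\Big).
\]
For arbitrary stakes, they are $\tilde\Theta(\sqrt n/\epsilon^2)$ and $\tilde\Theta(\min\{T,n^{1/4}\sqrt T\})$.
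\end{corollary}

\begin{remark}
The lower bounds for the complete graph already apply when each forecaster has an arbitrarily small stake in at most one other contestant, provided that the organizer does not know which one.
\end{remark}

\section{Limitations}\label{sec:limits}
\begin{itemize}
\item \textbf{Logarithmic factors:} The bounds leave a gap of $\log^4(n/(\epsilon\delta))$ in the number of events and $\log n\log(nT)$ in the regret. The constants are large and have not been optimized.
\item \textbf{Computation:} The results concern events and regret. We do not give a polynomial-time procedure for evaluating the expectations in Algorithm~\ref{alg} or for sampling exactly from $\bm M$.
\item \textbf{Scope of the lower bounds:} They concern exact truthfulness, for mechanisms that collect only forecasts. They use beliefs under which other reports are correlated with the outcome, as permitted by \citet{witkowski} and \citet{komiyama}. Our upper bounds also hold for the weaker fixed-belief notion of \citet{frongillo}, but we do not prove the polynomial lower bounds for that notion.
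\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We determined, up to logarithmic factors, the cost of exactly truthful forecaster selection for every graph of stakes. The cost is governed by the maximum in-degree. Stakes force the selection probabilities to be affine in each event, and the best bounded polynomials of this kind save a square root over the known lotteries. For arbitrary stakes, the resulting rates are $\sqrt n/\epsilon^2$ events and $n^{1/4}\sqrt T$ regret.

\section*{Broader Impact Statement}
This work is theoretical. It shows that an organizer who knows the possible conflicts of interest can need much less data to run an exactly truthful competition. The guarantees assume a fixed set of entries, independent events, and participants who weakly prefer their own victory to anyone else's.

\appendix
\section{Appendix}
\subsection{Basic identities and inequalities}
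The choices in \eqref{eq:params} give
\begin{align}\label{eq:numbers}
N\ge3,\qquad \Lambda\ge20,\qquad \tau\le\min\{0.01,\lambda^{-1/2}\},\qquad \lambda^{-1/2}\le0.1,\qquad \eta\le\frac\tau2,\qquad \beta\le\frac{10^{-6}\alpha}{n^4m}.
\end{align}
Let $y=\|\im\bm z\|_\infty\le1$. The sum $\sum_le^{z_l}$ has argument in $[-y,y]$ and real part at least $\frac12\sum_le^{\re z_l}$. Hence
\begin{align}\label{eq:soft}
|\pi_j(\bm z)|\le2\pi_j(\re\bm z),\qquad |\arg\pi_j(\bm z)|\le2y,\qquad \re\log\sum_le^{z_l}\ge\max_l\re z_l-1 .
\end{align}
We have $\partial_i\pi_j=-\pi_i\pi_j$ for $i\ne j$, and $\partial_i\pi_i=\pi_i\sum_{l\ne i}\pi_l$. Therefore, on the same set,
\begin{align}\label{eq:softder}
|\partial_i\pi_j|\le4,\qquad \sum_ju_j\,\partial_i\pi_j=\sum_j(u_i-u_j)\,\pi_i\pi_j .
\end{align}
We use Cauchy's estimates and two further classical inequalities.
\begin{itemize}
\item (Hoeffding) A sum of $m$ independent variables, each in an interval of length $\ell$, deviates from its mean by at least $a$ with probability at most $2\exp(-2a^2/(m\ell^2))$.
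\item (A.~A.~Markov) A real polynomial $f$ of degree at most $\kappa$ satisfies $\max_{[-1,1]}|f'|\le\kappa^2\max_{[-1,1]}|f|$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}
Let $\bm v$ be $2\eta\bm b_t|_U$ or $2\eta\bm b_t|_{[n]\setminus U}$. The power series of $\zeta\mapsto f(\bm z+\zeta\bm v)$ converges uniformly on $|\zeta|=2$. By \eqref{eq:moments},
\begin{align}\label{eq:linearize}
\E f(\bm z+\zeta_t\bm v)=f(\bm z)+\langle\bm v,\nabla f(\bm z)\rangle .
\end{align}
Averaging over the coin proves the identity in (a). For a polynomial, iterating it gives
\[
\E f(\bm X^U)=\Big[\prod_t\big(1+\eta\langle\bm b_t,\nabla\rangle\big)f\Big](\bm0),
\]
which does not involve $U$.

For (b), the real and imaginary parts of each entry of $\bm\xi_t^U$ lie in $[-4\eta,4\eta]$. Hoeffding's inequality and a union bound give
\[
\Pr(Y^U\ge a)\le4n\exp\Big(-\frac{a^2}{64\eta^2m}\Big)=4n\exp\Big(-\frac{8\Lambda a^2}{\tau^2}\Big).
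\]
Equivalently, $\Pr(V^U\ge v)\le4ne^{-2v}$. The event $Y^U>\tau/2$ is the event $V^U>\Lambda$, which proves the first bound. For the second,
\[
\E[e^{V^U};V^U>\Lambda]=e^\Lambda\Pr(V^U>\Lambda)+\int_\Lambda^\infty e^v\Pr(V^U>v)\,dv\le8ne^{-\Lambda}.
\]

\subsection{Proof of Lemma \ref{lem:entire}}\label{app:entire}
\paragraph{Step 1: the weight function.} The function $w$ is entire. Replacing $\min\{e^a,e^3\}$ in \eqref{eq:w} by $e^a\mathbb I\{a\le3\}$ gives $w'(z)$, and replacing it by $e^a$ gives $e^z$. On the real line, therefore, $0<w'\le w\le e^3$ and $\int w'\le e^3$. Taking absolute values inside the integral gives, for real $x$ and $y$,
\begin{align}\label{eq:w1}
|w(x+\iota y)|\le e^{\lambda y^2/2}w(x),\qquad |w'(x+\iota y)|\le e^{\lambda y^2/2}w'(x).
\end{align}
Since $w'(x)$ decays at least exponentially as $x\to\pm\infty$, the integral \eqref{eq:g} converges locally uniformly and defines an entire function.

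Now let $\lambda y^2\le1$ and $z=x+\iota y$. Integrating the second bound in \eqref{eq:w1} vertically gives
\begin{align}\label{eq:w2}
|w(z)-w(x)|\le2|y|\,w(x).
\end{align}
The integrands for $w$, $w'$ and $\exp$ differ only when $a>3$. Completing the square bounds both $|w(z)-e^z|$ and $|w'(z)-e^z|$ by $e^{x+1/2}$ times the probability that a Gaussian with mean $x+1/\lambda$ and variance $1/\lambda$ exceeds $3$. For $x\le1$ this probability is at most $e^{2-2\lambda}$. Thus
\begin{align}\label{eq:w3}
|w(z)-e^z|\le e^{x-\lambda},\qquad |w'(z)-e^z|\le e^{x-\lambda}\qquad(x\le1,\ \lambda y^2\le1).
\end{align}

\paragraph{Step 2: the polynomial.} For all $Z$,
\begin{align}\label{eq:h0}
|h(Z)|\le\big[(1+\sqrt{|q|})(1+|q|)\big]^{2k}.
\end{align}
If $|Z|\le4$, then $|q|\le1/(20N)$ and the bracket is at most $\exp(0.26/\sqrt N)$. So $|h(Z)|\le e^{6\Lambda}=e^\lambda$ there. By Cauchy's estimate,
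\begin{align}\label{eq:h1}
|h(Z)|\le e^\lambda,\qquad |h'(Z)|\le e^\lambda\qquad(|Z|\le3).
\end{align}

Next, let $q=|q|e^{\iota\phi}$ with $|q|\le1/4$ and $|\phi|\le\arccos(3/4)$. Then
\[
|1\pm\iota\sqrt q|^2\le1+|q|+|\phi|\sqrt{|q|},\qquad |1-q|^2=1-2|q|\cos\phi+|q|^2\le1-\tfrac54|q| .
\]
The product is at most $\exp(|\phi|\sqrt{|q|}-|q|/4)\le e^{\phi^2}$, so $|h|\le e^{k\phi^2}$. In particular, $|h|\le1$ on $[1,2]$. We claim that
\begin{align}\label{eq:h2}
|h(Z)|\le e^{y^2/\tau^2}\qquad\text{if } 0\le y\le0.1,\quad Z^*\in[3/2,e^3N],\quad |Z-Z^*|\le2yZ^* .
\end{align}
Indeed, $|q|\le1.2e^3/100\le1/4$. Also $Z^*-1\ge Z^*/3$, so $\re q>0$ and $|\sin\phi|\le6y\le0.6$. This gives $\cos\phi\ge0.8$ and $|\phi|\le7y$, and the claim follows from $49k=\tau^{-2}$.

Finally, $h>0$ on $[0,1]$, and on $[0,1/2]$ we have $h\ge\frac12(1+(200N)^{-1/2})^{2k}\ge\frac12e^{1.38\Lambda}$. Hence
\begin{align}\label{eq:ch}
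c_h\ge\tfrac14e^{1.38\Lambda}-1\ge200e^\Lambda .
\end{align}

\paragraph{Step 3: small imaginary parts.} Let $y=\|\im\bm z\|_\infty\le\lambda^{-1/2}$, and in this step write $x_l=\re z_l$. Both $g_j$ and $\pi_j$ are unchanged when a real constant is added to all coordinates. We may therefore assume that $\sum_le^{x_l}=2$, so that every $x_l\le1$. Put
\[
Z_0=\sum_le^{z_l},\qquad W(v)=\sum_lw(z_l-v).
\]
Then $|Z_0|\le2$ and $|Z_0-2|\le2y$. We split \eqref{eq:g} at $v=0$.

For $v\ge0$, \eqref{eq:w3} gives $|W(v)-Z_0e^{-v}|\le2e^{-\lambda}$. By \eqref{eq:w3} and \eqref{eq:h1},
\[
\big|w'(z_j-v)h(W(v))-e^{z_j-v}h(Z_0e^{-v})\big|\le3e^{x_j-v}\le6e^{-v}.
\]
So the integral over $v\ge0$ is within $6$ of
\[
\int_0^\infty e^{z_j-v}h(Z_0e^{-v})\,dv=\pi_j(\bm z)\int_0^{Z_0}h=c_h\pi_j(\bm z)+\pi_j(\bm z)\int_2^{Z_0}h .
\]
By \eqref{eq:soft} and \eqref{eq:h2} with $Z^*=2$, the last term has modulus at most $e^{y^2/\tau^2}$.

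For $v\le0$, let $Z^*=\sum_lw(x_l-v)$. Since $w$ is increasing, \eqref{eq:w3} gives $3/2\le Z^*\le e^3N$. By \eqref{eq:w2}, $|W(v)-Z^*|\le2yZ^*$. Hence \eqref{eq:w1} and \eqref{eq:h2} bound the integral over $v\le0$ by $e^{7/2}e^{y^2/\tau^2}\le34e^{y^2/\tau^2}$.

Adding the three errors and using \eqref{eq:ch}, we obtain
\[
|g_j(\bm z)-\pi_j(\bm z)|\le\tfrac{41}{200}\,e^{-\Lambda}e^{y^2/\tau^2}.
\]
This proves (a). Since $|\pi_j|\le2$, it also proves (b) for $y\le\lambda^{-1/2}$.

\paragraph{Step 4: large imaginary parts.} Let $\lambda y^2\ge1$. By \eqref{eq:w1}, the value of $q$ at $Z=W(v)$ satisfies $|q|\le e^{\lambda y^2/2}/4$. The bracket in \eqref{eq:h0} is then at most $2e^{3\lambda y^2/4}\le e^{3\lambda y^2/2}$. Therefore
\[
|g_j(\bm z)|\le c_h^{-1}e^3e^{\lambda y^2/2}e^{3k\lambda y^2}\le e^{24k\Lambda y^2}\le e^{\Lambda y^2/\tau^2},
\]
which completes the proof of (b).

\subsection{Proof of Lemma \ref{lem:Q}}\label{app:Q}
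Write $U=U_j$. The function $G_j$ is entire in $\bm z_U$ for every value of the other coordinates. Let $\bm X'=\bm X^U-\bm\xi_t^U$, which is the vector \eqref{eq:X} for $\bm B^{-t}$. Condition on $\bm X'$ and apply \eqref{eq:linearize} when coin $t$ shows heads. This gives
\[
\E G_j(\bm X^U)=\eta\sum_{i\in U}b_{it}\,\E\,\partial_iG_j(\bm X')+\tfrac12\E G_j(\bm X')+\tfrac12\E G_j\big(\bm X'+2\eta\zeta_t\bm b_t|_{[n]\setminus U}\big).
\]
Thus $Q_j$ is $i$-separable for each $i\in U$, with slope $\re\E[\eta\,\partial_iG_j(\bm X')]$.

Let $(F,f)$ be either $(G_j,\pi_j)$ or $(\eta\,\partial_iG_j,\eta\,\partial_i\pi_j)$. It remains to show that $|\re\E F(\bm X^U)-\cA_{\bm B}[f]|\le\beta$ for every $\bm B$. The bound on the slope then follows by applying this to $\bm B^{-t}$.

For a point $\bm z$, write $Y=\|\bm z-\bm x\|_\infty$ and $V=4\Lambda Y^2/\tau^2$. Since $\bm x$ is real, $\|\im\bm z\|_\infty\le Y$. Merging coordinates in \eqref{eq:G} does not change $\pi_j$ and does not increase the largest absolute imaginary part. We apply Lemma~\ref{lem:entire}, together with Cauchy's estimate of radius $\tau/2\ge\eta$ in coordinate $i$ for the second pair, and obtain
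\begin{align}\label{eq:F}
|F-f|\le e^{-\Lambda}\quad\text{if }Y\le\tau/2,\qquad |F|\le3e^{\Lambda(Y+\tau/2)^2/\tau^2}\le3e^V\quad\text{if }Y>\tau/2 .
\end{align}

Let $\mathcal T$ be the Taylor polynomial of $f$ at $\bm x$ of total degree $\lfloor\Lambda\rfloor$. By \eqref{eq:soft} and \eqref{eq:softder}, $|f|\le4$ when $Y\le1$. Cauchy's estimate on each complex line through $\bm x$ shows that the homogeneous term of degree $l$ has modulus at most $4Y^l$. Consequently,
\begin{align}\label{eq:T}
|f-\mathcal T|\le5Y^\Lambda\le e^{-\Lambda}\quad\text{if }Y\le\tau/2,\qquad |\mathcal T|\le4e^{\Lambda Y}\le4e^V\quad\text{if }Y>\tau/2 .
\end{align}
Combining \eqref{eq:F} and \eqref{eq:T} with Lemma~\ref{lem:noise}(b) gives
\[
|\E F(\bm X^U)-\E\mathcal T(\bm X^U)|\le(2+56n)e^{-\Lambda},\qquad |\re\E\mathcal T(\bm X^{[n]})-\cA_{\bm B}[f]|\le(1+32n)e^{-\Lambda}.
\]
The two expectations of $\mathcal T$ are equal by Lemma~\ref{lem:noise}(a). The total error is at most $(3+88n)e^{-\Lambda}\le\beta$.

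\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\paragraph{Validity.} By \eqref{eq:soft}, both $\pi_j$ and $\pi_i\pi_j$ have positive real part when $\|\im\bm z\|_\infty\le\tau/2$. Together with Lemma~\ref{lem:noise}(b), this gives
\begin{align}\label{eq:positive}
\cA_{\bm B}[\pi_j]\ge0,\qquad \cA_{\bm B}[\pi_i\pi_j]\ge0,\qquad 1-\beta\le\sum_j\cA_{\bm B}[\pi_j]\le1 .
\end{align}
Lemma~\ref{lem:Q} then yields
\begin{align}\label{eq:values}
|\tilde Q_j-\cA_{\bm B}[\pi_j]|\le n\beta\quad\text{for all }j,\qquad |\tilde Q_n-Q_n|\le(n+1)\beta .
\end{align}
Both $\tilde{\bm Q}$ and $\bm L$ sum to one, and $L_j\ge1/(2n)$. Hence $\bm M$ sums to one, and $M_j\ge\alpha/(2n)-n\beta>0$ by \eqref{eq:numbers}.

\paragraph{Truthfulness.} We first show that, for $i\in\{j\}\cup\cN_j$, the function $\tilde Q_j$ is $i$-separable and
\begin{align}\label{eq:slopes}
\big|\partial_{it}\tilde Q_j-\eta\,\cA_{\bm B^{-t}}[\partial_i\pi_j]\big|\le4n\beta .
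\end{align}
For $j<n$, this follows from Lemma~\ref{lem:Q}. For $j=n$, the index $i$ belongs to every $U_l$, so both $\tilde Q_n$ and $Q_n$ are $i$-separable. A slope is the difference between the values at $b_{it}=1$ and $b_{it}=0$. By \eqref{eq:values}, the two slopes differ by at most $2(n+1)\beta$, and \eqref{eq:slopes} follows.

Let $\bm u$ be admissible for $i$, and put $H=\sum_j(u_i-u_j)>0$. Adding a constant to $\bm u$ does not affect incentives. We may thus assume that $u_j=0$ for all $j\ne i$ with $i\not\to j$, or that $u_i=0$ if there is no such $j$. In both cases $|u_j|\le H$ for all $j$, and \eqref{eq:slopes} applies to every $j$ with $u_j\ne0$. So $\langle\bm u,\tilde{\bm Q}\rangle$ is $i$-separable. By \eqref{eq:softder} and \eqref{eq:positive},
\[
\partial_{it}\langle\bm u,\tilde{\bm Q}\rangle\ge\eta\sum_j(u_i-u_j)\,\cA_{\bm B^{-t}}[\pi_i\pi_j]-4n^2\beta H\ge-4n^2\beta H .
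\]
The function $\langle\bm u,\bm L\rangle$ is $i$-separable with slope $H/(2n^2m)$. Therefore $\langle\bm u,\bm M\rangle$ is $i$-separable, and
\[
\partial_{it}\langle\bm u,\bm M\rangle\ge H\Big(\frac\alpha{2n^2m}-4n^2\beta\Big)>0\qquad\text{for every }\bm B .
\]

Fix a belief and a report vector of $i$. The columns of $\bm B$ are independent, so \eqref{eq:sep} gives
\[
\E\langle\bm u,\bm M\rangle=\E\big[\partial_{it}\langle\bm u,\bm M\rangle\big]\cdot\E[S(r_{it},o_t)]+\text{(a term that does not depend on $r_{it}$)}.
\]
The first factor is positive and does not depend on $r_{it}$. By Assumption 1, replacing $r_{it}\ne p_t$ by $p_t$ strictly increases the expected utility. Doing this one event at a time proves strict truthfulness. The argument remains valid when some columns are fixed at arbitrary values, so it also proves the online statement.

\paragraph{Accuracy.} When $Y^{[n]}\le\tau/2$, \eqref{eq:soft} gives $|\pi_j(\bm X^{[n]})|\le2e^\tau\pi_j(\bm x)\le3\pi_j(\bm x)$. By \eqref{eq:values},
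\[
M_j\le3\pi_j(\bm x)+n\beta+\alpha L_j .
\]
If the average score of $j$ is at least $\epsilon/2$ below the best one, then $\pi_j(\bm x)\le e^{-\eta m\epsilon/2}$. By Hoeffding's inequality, all average scores are within $\epsilon/4$ of the accuracies except with probability $2ne^{-m\epsilon^2/8}$. The winner therefore fails to be $\epsilon$-optimal with probability at most
\[
3ne^{-\eta m\epsilon/2}+2ne^{-m\epsilon^2/8}+2\alpha .
\]
From \eqref{eq:params},
\begin{align}\label{eq:eta}
1/\eta=\Theta\big((d+1)^{1/4}\Lambda\sqrt m\big).
\end{align}
With $\alpha=\delta/4$, the failure probability is at most $\delta$ once $m/\Lambda^2$ exceeds a constant multiple of $\sqrt{d+1}\,\epsilon^{-2}\log^2(n/\delta)$. Since $\Lambda=\cO(\log(nm/\delta))$, $d<n$, and $m/\Lambda^2$ increases with $m$, the condition in (a) suffices.

\paragraph{Regret.} Fix the score sequence. Let $\bm X_t=\sum_{s\le t}\bm\xi_s^{[n]}$, and let $\sigma$ be the first $t$ with $\|\bm X_t-\E\bm X_t\|_\infty>\tau/2$, or $\infty$ if there is none. Put $\bar\sigma=\min\{\sigma,T\}$. By Lemma~\ref{lem:noise}(b), $\Pr(\sigma\le T)\le4nTe^{-2\Lambda}$.

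Let $\Phi(\bm z)=\log\sum_le^{z_l}$, so that $\nabla\Phi=\bm\pi$. On the event $\sigma\ge t$, which is determined by the first $t-1$ increments, Lemma~\ref{lem:noise}(a) applies to $\Phi$ at $\bm X_{t-1}$. Summing over $t$ gives
\[
\re\E\Phi(\bm X_{\bar\sigma})=\log n+\eta\sum_{t=1}^T\Gamma_t,\qquad \Gamma_t=\re\E\big[\langle\bm b_t,\bm\pi(\bm X_{t-1})\rangle;\,\sigma\ge t\big].
\]
Since $\|\im\bm X_{\bar\sigma}\|_\infty\le\tau/2+4\eta\le1$, \eqref{eq:soft} shows that, for every $j$,
\[
\re\E\Phi(\bm X_{\bar\sigma})\ge\eta\sum_{t=1}^Tb_{jt}\Pr(\sigma\ge t)-1\ge\eta\Big(\sum_{t=1}^Tb_{jt}-4nT^2e^{-2\Lambda}\Big)-1 .
\]
The event $\sigma\ge t$ is contained in $\{\|\bm X_{t-1}-\E\bm X_{t-1}\|_\infty\le\tau/2\}$, and on this larger event $\re\bm\pi(\bm X_{t-1})$ is a probability vector. Scores lie in $[0,1]$, so \eqref{eq:values} gives $\langle\bm b_t,\bm M^t\rangle\ge\Gamma_t-\alpha-n^2\beta$. Altogether,
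\[
\mathrm{Reg}_T\le\frac{1+\log n}\eta+T(\alpha+n^2\beta)+4nT^2e^{-2\Lambda}\le\frac{1+\log n}\eta+2 .
\]
Part (b) follows from \eqref{eq:eta}.

\subsection{Proof of Lemma \ref{lem:affine}}\label{app:affine}
Fix $i\in\cN_j$, an event $t$, one of the two utilities $\bm u$, and the columns of $\bm A$ other than $t$. Condition on the reports $r_{is}$ for $s\ne t$. The other events remain independent, and \eqref{eq:instance} ensures that $\Pr(o_s=1\mid r_{is})=r_{is}$. Their conditional laws are thus factors $\mathcal D_s$ of a belief under which these reports are honest.

Let $\varphi(r,o,\bm a)$ be the conditional expectation of $\langle\bm u,\bm M\rangle$ when, on event $t$, forecaster $i$ reports $r$, the outcome is $o$, and the others report $\bm a$. Choose $\mathcal D_t$ to put mass $p$ on $(1,\bm a)$ and mass $1-p$ on $(0,\bm a')$. By \eqref{eq:truthful}, the report $r=p$ maximizes
\[
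p\,\varphi(r,1,\bm a)+(1-p)\,\varphi(r,0,\bm a')
\]
for all $p$, $\bm a$ and $\bm a'$.

Fix $\bm a'$. For $0<p<p'<1$, write $D(p,p')=\varphi(p,0,\bm a')-\varphi(p',0,\bm a')$. Comparing the reports $p$ and $p'$ under both beliefs gives
\[
\frac{1-p'}{p'}\,D(p,p')\le\varphi(p',1,\bm a)-\varphi(p,1,\bm a)\le\frac{1-p}p\,D(p,p').
\]
In particular, $D(p,p')\ge0$. The two bounds do not involve $\bm a$. So the increments of $\varphi(\cdot,1,\bm a)$ for any two values of $\bm a$ differ by at most $(1/p-1/p')D(p,p')$. Apply this to each cell of a partition of $[p,p']$ with mesh $\nu$. The terms $D$ telescope, and the total difference is at most $\nu p^{-2}D(p,p')$. Letting $\nu\to0$ shows that the increments do not depend on $\bm a$. Exchanging the roles of the outcomes gives the same conclusion for $o=0$. Hence
\[
\varphi(r,o,\bm a)=\varphi_1(r,o)+\varphi_2(\bm a,o)\qquad\text{for } r\in(0,1).
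\]

In the instance \eqref{eq:instance}, the law of $(r_{it},o_t)$ depends only on $A_{it}$, and the law of $(\bm a,o_t)$ does not depend on $A_{it}$. After averaging, the effect of changing $A_{it}$ on $\E\langle\bm u,\bm M\rangle$ therefore does not depend on the rest of column $t$. Subtracting the two utilities and dividing by $\gamma$ gives the same property for $P$. This holds for all $i$ and $t$, so every mixed second difference of $P$ within a column vanishes. Thus no monomial of its multilinear extension contains two variables from the same column.

\subsection{Proof of Lemma \ref{lem:markov}}\label{app:markov}
\paragraph{Step 1: growth at complex points.} Let $\bm c=\frac12\bm1$, and let $\bm z\in\mathbb C^d$ satisfy $\|\bm z-\bm c\|_\infty\le R$ with $R>0$. We write $\bm z$ as an affine combination of points of $[0,1]^d$, with complex coefficients whose moduli sum to at most $1+16R^2$.

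If $R\le1/4$, put $\bm v=\im\bm z/(4R)$ and use
\[
\bm z=\tfrac{1+4\iota R}2(\re\bm z+\bm v)+\tfrac{1-4\iota R}2(\re\bm z-\bm v).
\]
The moduli sum to $\sqrt{1+16R^2}$. If $R>1/4$, put $\bm v=\re(\bm z-\bm c)/(2R)$ and $\bm v'=\im\bm z/(2R)$, and use
\[
\bm z=\bm c+R\big[(\bm c+\bm v)-(\bm c-\bm v)\big]+\iota R\big[(\bm c+\bm v')-(\bm c-\bm v')\big].
\]
The moduli sum to $1+4R\le1+16R^2$. Expanding $P$ in each of its $m$ columns gives
\begin{align}\label{eq:growth}
|P(\bm z,\dots,\bm z)|\le e^{16mR^2}.
\end{align}

\paragraph{Step 2: complex values of $\rho$.} Let $\chi(\omega)=\psi((1+\omega)/2)$, a real polynomial in $\omega$. It is obtained from the polynomial $\bm v\mapsto P(\bm c+\bm v,\dots,\bm c+\bm v)$ by applying, in each variable $v_i$, the functional
\[
f\mapsto\tfrac{1+\omega}2f(\Delta)+\tfrac{1-\omega}2f(-\Delta).
\]
Fix a complex $\omega$ with $|\omega|\le2$. The value $\nu_l$ of this functional on $f(v)=v^l$ satisfies $\nu_0=1$ and $|\nu_l|\le2\Delta^l$. With $R=5\Delta$, the function
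\[
\frac1{2\pi}\Big(1+2\re\sum_{l\ge1}\nu_lR^{-l}e^{-\iota l\vartheta}\Big)
\]
is a probability density on $[0,2\pi]$, because $4\sum_{l\ge1}5^{-l}=1$. Under this density, $\E[(Re^{\iota\vartheta})^l]=\nu_l$ for all $l\ge0$. Drawing the $d$ coordinates independently therefore represents $\chi(\omega)$ as an average of values $P(\bm z,\dots,\bm z)$ with $\|\bm z-\bm c\|_\infty=R$. By \eqref{eq:growth},
\[
|\chi(\omega)|\le e^{400m\Delta^2}\le2^\kappa\qquad(|\omega|\le2).
\]

\paragraph{Step 3: Markov's inequality.} By Cauchy's estimate, the coefficient of $\omega^l$ in $\chi$ has modulus at most $2^{\kappa-l}$. On $[-1,1]$, the terms of degree above $\kappa$ thus contribute at most $1$ to $|\chi|$ and at most $\kappa+2$ to $|\chi'|$. Since $0\le\chi\le1$ on this interval, the remaining polynomial is bounded by $2$, and its derivative is bounded by $2\kappa^2$. Hence $|\chi'|\le2\kappa^2+\kappa+2\le5\kappa^2$ on $[-1,1]$. It follows that $|\psi'|\le10\kappa^2$ on $[0,1]$.

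\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\paragraph{Bounded $d$.} The usual two-point argument needs no incentives. Let forecaster $1$ always report $1$ and all others report $0$. Let the $\theta_t$ all equal $\frac12+\epsilon$, or all equal $\frac12-\epsilon$, where $\epsilon\le1/4$. The accuracy gap is $2\epsilon$. By Pinsker's inequality, the two outcome laws are within total variation distance $\sqrt{5m\epsilon^2}$. An $(\epsilon,1/4)$-accurate mechanism needs this distance to be at least $1/2$, so $m\ge1/(20\epsilon^2)$. Online, the choice $\epsilon=(20T)^{-1/2}$ gives expected regret at least $\epsilon T/2$ under one of the two laws. This proves both parts when $d$ is below any fixed constant. From now on, assume $d>150000^2$.

\paragraph{The instance.} Draw $\bm s$ as in Lemma~\ref{lem:markov}, with $\rho=0$ or $\rho=3/d$. Draw independent uniform variables $\upsilon_t\in[0,1]$, set
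\[
A_{it}=\mathbb I\{\upsilon_t\le\tfrac12+\Delta s_i\},
\]
and use the reports \eqref{eq:instance}. The multilinear extension of $P$ takes values in $[0,1]$ on the cube, and it is column-affine by Lemma~\ref{lem:affine}. Given $\bm s$, the columns of $\bm A$ are independent with mean $\bm\mu$. So the probability of selecting $j$ is $\psi(\rho)$, and Lemma~\ref{lem:markov} gives
\begin{align}\label{eq:close}
|\psi(3/d)-\psi(0)|\le30\kappa^2/d .
\end{align}
Given $\bm A$ and $\bm\theta$, the accuracy of forecaster $i$ is $\frac34+\frac1{16}\ell_i$. Here $\ell_i=\frac1m\sum_tA_{it}$ for $i\in\cN_j$, $\ell_j=\frac12$, and $\ell_i=0$ for all others.

\paragraph{Proof of (a).} Take $\Delta=\min\{1/2,\max\{64\epsilon,5/\sqrt m\}\}$, so that $\Delta\ge64\epsilon$. Rows of $\bm A$ with the same sign $s_i$ coincide. The average of a given row is within $\Delta/2$ of its mean with probability at least $0.96$. Indeed, the row is deterministic if $\Delta=1/2$, and otherwise $m\Delta^2\ge25$ and Chebyshev's inequality applies.

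If $\rho=0$, then with probability at least $0.96$ forecaster $j$ leads all others in accuracy by at least $\Delta/32>\epsilon$. Hence $\psi(0)\ge0.96\cdot\frac34=0.72$.

If $\rho=3/d$, some $s_i$ equals $1$ with probability at least $1-e^{-3}\ge0.95$. So $j$ fails to be $\epsilon$-optimal with probability at least $0.91$. Hence $\psi(3/d)\le0.09+0.25=0.34$.

By \eqref{eq:close}, $\kappa\ge\sqrt d/10$. If $\Delta>64\epsilon$, then $\Delta\le5/\sqrt m$ and $\kappa\le15000$, which contradicts the assumption on $d$. Therefore $\Delta=64\epsilon$, and $600m(64\epsilon)^2\ge\kappa-1\ge\sqrt d/20$. This proves (a).

\paragraph{Proof of (b).} Take $m=T$ and $\Delta^2=\min\{1/4,\sqrt d/(12000T)\}$, so that $\kappa\le\sqrt d/10$. Regard each $\bm M^t$ as a mechanism on $T$ events that ignores events $t,\dots,T$. Then \eqref{eq:close} holds in every round. It therefore also holds for the time-averaged probability $\bar\psi(\rho)$ of selecting $j$, which gives $|\bar\psi(3/d)-\bar\psi(0)|\le0.3$.

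Given $\bm s$, each round is independent of the past. The expected regret is thus at least the sum, over rounds, of the expected gap between the best mean score and the mean score of the selected forecaster. These gaps are nonnegative. If $\rho=0$, every selection other than $j$ has gap at least $\Delta/16$. If some $s_i=1$, selecting $j$ has gap $\Delta/16$. The expected regrets for $\rho=0$ and $\rho=3/d$ consequently sum to at least
\[
\frac{\Delta T}{16}\Big(1-\bar\psi(0)+\bar\psi(3/d)-e^{-3}\Big)\ge\frac{0.65\,\Delta T}{16}.
\]
Some sequence therefore has regret at least $\Delta T/50=\Omega(\min\{T,d^{1/4}\sqrt T\})$, which completes the proof.

\end{document}
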